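# What Margin Errors Can Buy: Sharp Bounds for the Ballseptron on a High-Dimensional Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ballseptron is a Perceptron that also updates on correctly classified examples of small margin. We determine how much such updates can help when the examples are drawn independently and uniformly from the unit sphere of $\mathbb{R}^n$, conditioned on having margin $\gamma$ with respect to a uniformly random target. Let $\gamma\to0$ and $n\gamma^2\to\infty$. We prove that on a sufficiently long sequence every learner, even a randomized and nonlinear one, errs or updates on at least $(1-o(1))/\gamma^2$ rounds in expectation. Thus no learner that updates only on mistakes improves on Novikoff's bound by any constant factor. If also $n\gamma^4\to0$, the Ballseptron with a suitable radius makes $(1+o(1))/(2n\gamma^4)$ expected mistakes, and it is asymptotically optimal both in mistakes and in rounds with a mistake or an update. For a fixed margin, a fixed positive radius below it, and $n\to\infty$, it makes a single mistake with high probability. We also construct a distribution on which the roles of the Perceptron and the Ballseptron are reversed.

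## 1 Introduction

An online classifier is *conservative* if it ignores every example that it classifies correctly. The Perceptron is the best known such algorithm. For deterministic learners facing worst-case data the restriction costs nothing, since an adversary can simply withhold the examples on which the learner would be right [11]. In experiments, however, it often pays to learn from examples that were classified correctly but narrowly. In this paper we measure this gain precisely on a basic family of distributions.

On round $t$ a learner receives an instance $\mathbf{x}_t\in\mathbb{R}^n$, predicts a label, and then sees the true label $y_t\in\{-1,+1\}$. We scale the instances so that $\|\mathbf{x}_t\|\le1$. A sequence has margin $\gamma$ if some unit vector $\mathbf{u}$ satisfies $y_t(\mathbf{u}\cdot\mathbf{x}_t)\ge\gamma$ for all $t$. Novikoff [14] proved that the number $\varepsilon$ of mistakes of the Perceptron on such a sequence is at most $1/\gamma^2$.

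Shalev-Shwartz and Singer [17] introduced the Ballseptron, which also updates on *margin errors*, that is, on correct predictions whose normalized margin is at most a radius $r$. Let $\tilde\varepsilon$ be the number of margin errors. For separable data and $r<(\sqrt2-1)\gamma$, their Corollary 1 gives

$$\varepsilon\;\le\;\frac1{\gamma^2}-\tilde\varepsilon\left(\frac12-\frac r\gamma-\frac{r^2}{2\gamma^2}\right).\tag{1}$$

They read this bound as saying that margin errors replace mistakes. A comparison of upper bounds leaves open whether such an exchange really takes place. It also does not say what the best rate of exchange is, or whether a cleverer conservative algorithm would do equally well.

We answer these questions for the uniform distribution on the unit sphere with the band $|\mathbf{u}\cdot\mathbf{x}|<\gamma$ removed, where $\mathbf{u}$ is uniformly random. This is a high-dimensional, noise-free analogue of the synthetic data in [17]. For an arbitrary learner, let $\tilde\varepsilon$ count the rounds on which it predicts correctly and still updates. Put $\alpha=(n-1)\gamma^2$. Our main result implies that if $\alpha\ge200$, then on a sufficiently long sequence *every* learner satisfies

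$$\mathbb{E}[\varepsilon]\;\ge\;\left(1-\frac{9\ln\alpha}{\alpha}\right)\frac1{\gamma^2}-\mathbb{E}[\tilde\varepsilon]-1 .\tag{2}$$

This is a converse to Eq. (1): to first order, each additional update saves at most one mistake. The Ballseptron attains this rate and trades away almost all of its mistakes. The table gives the expected totals to first order when $\gamma^{-2}\ll n\ll\gamma^{-4}$ and the sequence is infinite.

| | mistakes $\varepsilon$ | $\varepsilon+\tilde\varepsilon$ |
|---|---|---|
| Perceptron | $1/\gamma^2$ | $1/\gamma^2$ |
| best conservative learner | $1/\gamma^2$ | $1/\gamma^2$ |
| Ballseptron with $r=\gamma\alpha^{-1/4}$ | $1/(2n\gamma^4)$ | $1/\gamma^2$ |
| optimum of each column over all learners | $1/(2n\gamma^4)$ | $1/\gamma^2$ |

For fixed $0<r<\gamma$ and $n\to\infty$ the gap is essentially as wide as Novikoff's bound allows. With high probability the Ballseptron makes one mistake, while any conservative learner makes at least $\lceil\gamma^{-2}\rceil-1$. These mistakes take time to accumulate. Reaching a fixed fraction of $1/\gamma^2$ takes $\gamma^{-2}e^{\Theta(\alpha)}$ rounds, and we find the constant in the exponent.

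The classical lower bound for this problem uses $\lfloor1/\gamma^2\rfloor$ orthogonal instances, labeled against the predictions of a deterministic learner (see [10] for an oracle version). If the labels are fixed in advance, this construction forces only half as many mistakes on a randomized learner, even a conservative one. Mistake-driven learning with oblivious or random counterexamples was studied in [13, 1]. Braverman et al. [3] characterize its complexity for finite classes and symmetric adversaries, up to constant factors. For the uniform distribution without a margin, Long [12] proved a sample complexity lower bound, Dasgupta et al. [6] proved a lower bound on the updates of the Perceptron itself, and Servedio [16] analyzed the rule that averages all examples.

On the side of upper bounds, Orabona et al. [15] obtained further mistake bounds in which aggressive updates can contribute a negative term. Ho-Nguyen et al. [9] exhibit data on which their algorithm makes two mistakes and the Perceptron makes many. That gap comes from translation invariance and is not a lower bound for conservative learners in general. To our knowledge, Eq. (2) is the first lower bound that matches Novikoff's constant for all randomized conservative learners on independent examples, and the optimality of the Ballseptron is also new.

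Sec. 2 defines the learners and the distribution. Sec. 3 proves the lower bound behind Eq. (2). In Sec. 4 we analyze the Ballseptron and show that its number of mistakes is optimal. Sec. 5 gives a distribution on which margin errors are harmful, and Sec. 6 lists open questions.

## 2 The learners and the distribution

A *learner* has a state and a random seed that is independent of the data. Its prediction on round $t$ is a function of the seed, the state, $t$ and $\mathbf{x}_t$. After seeing $y_t$ it either keeps its state or *updates* it. Both this decision and the new state may depend on the seed, the old state, $t$ and $(\mathbf{x}_t,y_t)$. All functions are measurable and otherwise arbitrary. In particular, the learner may know $\gamma$, has unlimited memory, and may change its classifier as a function of time free of charge.

Over the first $T\le\infty$ rounds, $\varepsilon$ is the number of mistakes and $\tilde\varepsilon$ is the number of correctly predicted rounds with an update. A round counted by $\varepsilon+\tilde\varepsilon$ is called *active*. A conservative learner has $\tilde\varepsilon=0$.

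The Ballseptron [17] starts from $\mathbf{w}=\mathbf{0}$ and predicts $\operatorname{sign}(\mathbf{w}\cdot\mathbf{x})$. Writing $\mathbf{z}=y\mathbf{x}$, its update is

$$\mathbf{w}\leftarrow\begin{cases}\mathbf{w}+\mathbf{z}&\text{if }\mathbf{w}\cdot\mathbf{z}\le0,\\ \mathbf{w}+\mathbf{z}-r\,\mathbf{w}/\|\mathbf{w}\|&\text{if }0<\mathbf{w}\cdot\mathbf{z}\le r\|\mathbf{w}\|,\\ \mathbf{w}&\text{otherwise.}\end{cases}$$

The case $r=0$ is the Perceptron. As in [17], we charge these two algorithms a mistake whenever the first case occurs. This includes the first round.

Throughout, $n\ge5$, $0<\gamma<1$, and

$$d=n-1,\qquad\alpha=d\gamma^2,\qquad\lambda=\frac{\ln\alpha}{\alpha},\qquad\Delta=(1+8\lambda)\gamma^2 .$$

Let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb{R}^n$. For $\mathbf{u}\in S$, the distribution $P_{\mathbf{u}}$ draws $\mathbf{x}$ from $\sigma$ conditioned on $|\mathbf{u}\cdot\mathbf{x}|\ge\gamma$, and sets $y=\operatorname{sign}(\mathbf{u}\cdot\mathbf{x})$. Equivalently, $\mathbf{z}=y\mathbf{x}$ is uniform on the cap $\{\mathbf{z}:\mathbf{u}\cdot\mathbf{z}\ge\gamma\}$ and $y$ is an independent fair sign. In Sec. 3 and Sec. 4 the examples are independent draws from $P_{\mathbf{u}}$, given $\mathbf{u}$.

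Let $p$ be the measure of this cap, and let $\nu$ be the uniform distribution on $S\times\{-1,+1\}$. The density of $P_{\mathbf{u}}$ with respect to $\nu$ is $\mathbf{1}[y\,\mathbf{u}\cdot\mathbf{x}\ge\gamma]/p$.

We need two standard facts about the sphere. First, the measure $V(\rho)$ of a cap of angular radius $\arcsin\rho$ is proportional to $\rho^d\int_0^1t^{d-1}(1-\rho^2t^2)^{-1/2}dt$. The integral increases with $\rho$ and $V(1)=1/2$. Therefore

$$V(\rho)\le\rho^d/2\qquad\text{and}\qquad p=V\big(\sqrt{1-\gamma^2}\big)\le e^{-\alpha/2}.\tag{3}$$

Second, let $\mathbf{e}$ be a unit vector and put $c=\mathbf{e}\cdot\mathbf{u}$ and $\tau=\mathbf{u}\cdot\mathbf{z}$. Under $P_{\mathbf{u}}$ we can write

$$\mathbf{e}\cdot\mathbf{z}=c\tau-b\,\xi,\qquad b=\sqrt{(1-c^2)(1-\tau^2)},\tag{4}$$

where $\xi$ is independent of $\tau$ and is distributed as one coordinate of a uniform unit vector in $\mathbb{R}^d$. The density of $\xi$ is proportional to $(1-t^2)_+^{(n-4)/2}$, and $\mathbb{E}\xi^2=1/d$, $\mathbb{E}\xi^4\le3/d^2$. Let $\Psi(v)=\Pr[\xi\ge v]$. Since $(1-(t+\delta)^2)_+\le e^{-\delta^2}(1-t^2)_+$ for $t,\delta\ge0$, we have

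$$\Psi(v+\delta)\le e^{-(n-4)\delta^2/2}\,\Psi(v)\qquad(v,\delta\ge0).\tag{5}$$

## 3 A lower bound for all learners

We begin with the main result.

**Theorem 1.** *Assume that $\alpha\ge200$ and that $\mathbf{u}$ is drawn from $\sigma$. Let $k$ be a positive integer with $s=k\Delta<1$, and let*

$$T\;\ge\;k\,\exp\left(\frac{s\alpha+8\ln\alpha}{2(1-s)}\right).$$

*Then every learner satisfies $\mathbb{E}\big[(k-\varepsilon-\tilde\varepsilon)_+\big]\le2k/\alpha$.*

The difficulty is that a learner may wait for an unusually informative example, and may also learn from the length of the wait. We show that an active round found within $W$ rounds reveals at most about $\ln(W/p)$ nats about $\mathbf{u}$. On the other hand, a learner that knows little about $\mathbf{u}$ cannot wait long without making a mistake. These two estimates combine into a recursion that loses nothing to first order. The information estimate is in the spirit of the counting argument for sample compression [8] and of volume versions of Fano's inequality [7].

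The estimate of the waiting time rests on the following case of the spherical rearrangement inequality of Baernstein and Taylor [2]. If $A,B\subseteq S$ are measurable and $A^*,B^*$ are concentric caps of the same respective measures, then

$$\int_A\!\int_B\mathbf{1}[\mathbf{u}\cdot\mathbf{z}\ge\gamma]\,d\sigma(\mathbf{u})\,d\sigma(\mathbf{z})\;\le\;\int_{A^*}\!\int_{B^*}\mathbf{1}[\mathbf{u}\cdot\mathbf{z}\ge\gamma]\,d\sigma(\mathbf{u})\,d\sigma(\mathbf{z}).\tag{6}$$

We first compute the error of a linear classifier. For unit vectors $\mathbf{e},\mathbf{u}$ at angle $\theta$, let

$$F(\theta)=\sigma\{\mathbf{z}:\mathbf{u}\cdot\mathbf{z}\ge\gamma,\ \mathbf{e}\cdot\mathbf{z}\le0\}\le p .$$

The error of $\operatorname{sign}(\mathbf{e}\cdot\mathbf{x})$ under $P_{\mathbf{u}}$ is $F(\theta)/p$.

**Lemma 1.** *The function $F$ is nondecreasing on $[0,\pi]$. If $\alpha\ge200$, $\Delta<a\le1$ and $\rho=\sqrt a\,\alpha^{-1/d}$, then*

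$$F(\arcsin\rho)\ge\alpha\,(1-\Delta/a)^{d/2}.$$

*Proof.* Project $\mathbf{z}\sim\sigma$ onto a plane containing $\mathbf{u}$ and $\mathbf{e}$. The direction of the projection is uniform and independent of its length. The length exceeds $\ell$ with probability $(1-\ell^2)_+^{(n-2)/2}$. Measuring directions from the line $\mathbf{u}\cdot\mathbf{z}=0$ gives a spherical form of Craig's formula [4],

$$F(\theta)=\frac1{2\pi}\int_0^\theta\left(1-\frac{\gamma^2}{\sin^2\phi}\right)_+^{(n-2)/2}d\phi .\tag{7}$$

Monotonicity follows.

Now put $\rho'=(1-1/\alpha)\rho$ and $\Delta'=(1+3\lambda)\gamma^2$. For $\alpha\ge200$ we have $\lambda<0.027$ and $2/(\alpha-1)\le0.4\lambda$. Since $d\ge\alpha$,

$$\frac{\gamma^2}{\rho'^2}=\frac{\gamma^2}a\,\alpha^{2/d}\left(1-\frac1\alpha\right)^{-2}\le\frac{\gamma^2}a\,e^{2.4\lambda}\le\frac{\Delta'}a .$$

The interval $[\arcsin\rho',\arcsin\rho]$ has length at least $\rho/\alpha\ge\sqrt a/(2\alpha)$. Restricting Eq. (7) to it yields

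$$F(\arcsin\rho)\ge\frac{\sqrt a}{4\pi\alpha}\left(1-\frac{\Delta'}a\right)^{d/2}\ge\frac{\sqrt a}{4\pi\alpha}\,e^{d(\Delta-\Delta')/(2a)}\left(1-\frac\Delta a\right)^{d/2}.$$

The second step holds because $-\ln(1-t)$ has derivative at least $1$ on $[0,1)$. As $d(\Delta-\Delta')=5\ln\alpha$, the exponential equals $\alpha^{5/(2a)}$, which is at least $\alpha^{5/2}e^{1/a-1}\ge\alpha^{5/2}/a$. The factor in front of $(1-\Delta/a)^{d/2}$ is thus at least $\alpha^{3/2}/(4\pi)\ge\alpha$. □

Next we show that no classifier is accurate on a set of targets more than a halfspace is on a cap of the same measure. A randomized classifier is a function $g:S\to[0,1]$ that gives the probability of predicting $+1$. Let $\operatorname{err}(g,\mathbf{u})$ be its error under $P_{\mathbf{u}}$. Fix $\mathbf{e}\in S$, let $C_\beta$ be the cap of measure $\beta$ centered at $\mathbf{e}$, and define

$$G(\beta)=\frac1p\int_{C_\beta}F\big(\angle(\mathbf{e},\mathbf{u})\big)\,d\sigma(\mathbf{u}).$$

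The derivative of $G$ is the value of $F/p$ at the angular radius of $C_\beta$. Hence $G$ is convex.

**Lemma 2.** *For every randomized classifier $g$ and every measurable $B\subseteq S$,*

$$\int_B\operatorname{err}(g,\mathbf{u})\,d\sigma(\mathbf{u})\ge G(\sigma(B)).\tag{8}$$

*Consequently, for every $\rho\in(0,1]$,*

$$\sigma\left\{\mathbf{u}:\operatorname{err}(g,\mathbf{u})<\frac{F(\arcsin\rho)}{2p}\right\}\le\rho^d.\tag{9}$$

*Proof.* Given $\mathbf{z}$, the classifier is correct with probability $h(\mathbf{z})=\frac12\big(g(\mathbf{z})+1-g(-\mathbf{z})\big)$. Note that $0\le h\le1$ and $\int h\,d\sigma=1/2$. With $\psi(\mathbf{z})=\sigma\{\mathbf{u}\in B:\mathbf{u}\cdot\mathbf{z}\ge\gamma\}$ we have

$$\int_B\big(1-\operatorname{err}(g,\mathbf{u})\big)\,d\sigma(\mathbf{u})=\frac1p\int h\,\psi\,d\sigma\le\frac1p\int_A\psi\,d\sigma,$$

where $A$ is a set of measure $1/2$ on which $\psi$ takes its largest values. By Eq. (6), the right-hand side does not decrease when $A$ is replaced by the hemisphere $C_{1/2}$ and $B$ by $C_{\sigma(B)}$. It then equals $\sigma(B)-G(\sigma(B))$, which proves Eq. (8).

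Suppose that the set in Eq. (9) had measure $\beta>\rho^d$. By Eq. (3), at least half of $C_\beta$ lies at angle $\arcsin\rho$ or more from $\mathbf{e}$. Thus $G(\beta)\ge\beta F(\arcsin\rho)/(2p)$. The integral of the error over the set is strictly smaller than this, contradicting Eq. (8). □

*Proof of Thm. 1.* By conditioning on the seed we may assume that the learner is deterministic. Put $a_j=1-j\Delta$, which is positive for $0\le j\le k$. For $0\le j<k$ define

$$\rho_j=\sqrt{a_j}\,\alpha^{-1/d},\qquad\mu_j=\frac{F(\arcsin\rho_j)}{2p},\qquad W_j=\left\lceil\frac{\ln\alpha}{\mu_j}\right\rceil,\qquad\Lambda_j=\left(\frac{a_j}{a_{j+1}}\right)^{d/2}.$$

Lemma 1 gives $\mu_j\ge\alpha/(2p\Lambda_j)$. Since $\mu_j\le1/2$ and $2(1+\ln\alpha)\le\alpha$,

$$W_j+1\le\frac{1+\ln\alpha}{\mu_j}\le p\,\Lambda_j.\tag{10}$$

Divide the run into consecutive stages $j=0,\dots,k-1$. Stage $j$ ends with its first active round or after $W_j$ rounds, whichever comes first. We have $\Lambda_j\le(1+\Delta/(1-s))^{d/2}$. By Eq. (3) and Eq. (10), the total length of the stages is therefore at most

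$$k\exp\left(\frac{d\Delta}{2(1-s)}-\frac\alpha2\right)=k\exp\left(\frac{s\alpha+8\ln\alpha}{2(1-s)}\right)\le T.$$

Call a stage *empty* if it has no active round. The number of empty stages is at least $(k-\varepsilon-\tilde\varepsilon)_+$. It remains to show that each stage is empty with probability at most $2/\alpha$.

Define the outcome of a stage to be $\bot$ if it is empty, and $(i,\mathbf{x},y)$ if its $i$th round is active with example $(\mathbf{x},y)$. Let $H_j$ be the list of outcomes before stage $j$. This list determines the time and the learner's state at the start of stage $j$. Stages end at stopping times, so given $\mathbf{u}$ and $H_j$, the subsequent examples are independent draws from $P_{\mathbf{u}}$.

Let $\kappa_j$ be the measure on outcomes that gives mass $1$ to $\bot$, and mass $\nu(A)/p$ to $\{i\}\times A$ for each $i\le W_j$. It depends on neither $\mathbf{u}$ nor $H_j$. By Eq. (10) its total mass is $1+W_j/p\le\Lambda_j$. An outcome in $\{i\}\times A$ requires the $i$th example of the stage to lie in $A$, and this has probability at most $\nu(A)/p$. Thus the conditional law of the outcome is bounded above by $\kappa_j$.

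By induction, for every $\mathbf{u}$ the law of $H_j$ is bounded above by the product measure $\kappa=\kappa_0\times\dots\times\kappa_{j-1}$. The total mass of $\kappa$ is at most

$$\Lambda_0\cdots\Lambda_{j-1}=a_j^{-d/2}.$$

The list $H_j$ also determines the classifiers $g_1,\dots,g_{W_j}$ that the learner will use in stage $j$ as long as no round is active. Let $\bar g$ be their average and put

$$B(H_j)=\{\mathbf{u}:\operatorname{err}(\bar g,\mathbf{u})<\mu_j\}.$$

For a list that the learner cannot produce, let $B$ be empty. Eq. (9) gives $\sigma(B(H))\le\rho_j^d$ for every list $H$. By Fubini's theorem,

$$\Pr[\mathbf{u}\in B(H_j)]\le\int\sigma(B(H))\,d\kappa(H)\le\rho_j^d\,a_j^{-d/2}=\frac1\alpha .$$

Finally, condition on $\mathbf{u}$ and $H_j$ with $\mathbf{u}\notin B(H_j)$. The stage can be empty only if every $g_i$ classifies its example correctly. This has probability

$$\prod_{i=1}^{W_j}\big(1-\operatorname{err}(g_i,\mathbf{u})\big)\le e^{-W_j\operatorname{err}(\bar g,\mathbf{u})}\le e^{-W_j\mu_j}\le\frac1\alpha .$$

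Adding the last two bounds completes the proof. □

To obtain Eq. (2), take $k=\lceil1/\Delta\rceil-1$. Then

$$\mathbb{E}[\varepsilon+\tilde\varepsilon]\ge\left(1-\frac2\alpha\right)\left(\frac1\Delta-1\right)\ge\frac{1-9\lambda}{\gamma^2}-1,$$

where the first inequality is trivial if $k=0$.

Thm. 1 leaves a learner only one way to make substantially fewer than $1/\gamma^2$ mistakes. It must arrange for many of its active rounds to be correctly predicted ones. We now show that the Ballseptron does so.

## 4 Analysis of the Ballseptron

The next bound holds for every target and every horizon, and for all radii below $\gamma$.

**Theorem 2.** *Let $\mathbf{u}\in S$, $T\le\infty$ and $0\le r<\gamma$, and put $K=(1+r^2)/(\gamma-r)^2$. On examples drawn from $P_{\mathbf{u}}$ the Ballseptron satisfies $\varepsilon+\tilde\varepsilon\le K$ and*

$$\mathbb{E}[\varepsilon]\;\le\;1+K\left(\frac1{2\alpha}+e^{-(n-4)r^2/8}\right).$$

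*Proof.* We start from the two estimates used in [17]. Each update adds a vector whose inner product with $\mathbf{u}$ is at least $\gamma-r$. This vector has a nonpositive inner product with $\mathbf{w}$ and squared norm at most $1+r^2$. After $k\ge1$ updates we therefore have $\mathbf{w}\cdot\mathbf{u}\ge k(\gamma-r)$ and $\|\mathbf{w}\|^2\le k(1+r^2)$, so

$$c=\frac{\mathbf{w}\cdot\mathbf{u}}{\|\mathbf{w}\|}\ge\sqrt{k/K}.\tag{11}$$

In particular $k\le K$.

Put $\eta=e^{-(n-4)r^2/8}$ and $v_k=\gamma\sqrt{k/K}$. Consider a round preceded by exactly $k\ge1$ updates, and condition on the past and on $\tau=\mathbf{u}\cdot\mathbf{z}$. We claim that

$$\Pr[\text{mistake}]\le\big(\Psi(v_k)+\eta\big)\Pr[\text{update}].\tag{12}$$

Apply Eq. (4) with $\mathbf{e}=\mathbf{w}/\|\mathbf{w}\|$. If $b=0$, no mistake is possible. Otherwise let $v=c\tau/b$, which is at least $v_k$. A mistake has probability $\Psi(v)$, and an update has probability $\Psi(v-r/b)\ge\Psi(v-r)$.

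If $v\ge r/2$, Eq. (5) gives $\Psi(v)\le\eta\Psi(v-r/2)\le\eta\Psi(v-r)$. If $v<r/2$, the same inequality gives

$$\Psi(v-r)\ge1-\Psi(r/2)\ge1-\frac\eta2\ge\frac1{1+\eta},$$

and so $\Psi(v)\le(1+\eta)\Psi(v_k)\Psi(v-r)$. Eq. (12) follows in both cases.

At most one update occurs among the rounds preceded by exactly $k$ updates. Taking expectations in Eq. (12) and summing over rounds, we find that these rounds contain at most $\Psi(v_k)+\eta$ mistakes in expectation. Moreover,

$$\sum_{k\ge1}\Psi(v_k)=\frac12\sum_{k\ge1}\Pr\left[\frac{K\xi^2}{\gamma^2}\ge k\right]\le\frac{K\,\mathbb{E}\xi^2}{2\gamma^2}=\frac K{2\alpha}.$$

Summing over $1\le k\le K$ and adding the first round proves the theorem. □

For $r\ll\gamma$ the middle term of this bound is about $1/(2\alpha\gamma^2)$. This term is unavoidable, constant included, even for a learner that stores every example.

**Theorem 3.** *Assume that $\alpha\ge200$, $T\ge1/\gamma^2$, and $\mathbf{u}$ is drawn from $\sigma$. Then every learner satisfies*

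$$\mathbb{E}[\varepsilon]\;\ge\;\left(1-\frac{18\ln\alpha}\alpha\right)\frac1{2\alpha\gamma^2}.$$

*Proof.* The first prediction is wrong with probability $1/2$. We may therefore assume that $\alpha\gamma^2<1$, which gives $\Delta<2/\alpha$. Fix the seed and an integer $t\ge1$ with $t\Delta<1$.

The first $t$ examples, denoted $Z$, determine the classifier $g_Z$ of round $t+1$. Let $B_Z$ be the set of targets with margin at least $\gamma$ on $Z$. The density of $(\mathbf{u},Z)$ with respect to $\sigma\times\nu^t$ is $p^{-t}\mathbf{1}[\mathbf{u}\in B_Z]$, and so $\int\sigma(B_Z)\,d\nu^t=p^t$. By Eq. (8) and Jensen's inequality, the probability of a mistake on round $t+1$ is

$$p^{-t}\int\!\int_{B_Z}\operatorname{err}(g_Z,\mathbf{u})\,d\sigma\,d\nu^t\;\ge\;p^{-t}\int G(\sigma(B_Z))\,d\nu^t\;\ge\;\frac{G(p^t)}{p^t}.$$

The last expression is the probability that $\mathbf{e}\cdot\mathbf{z}\le0$ when $\mathbf{u}$ is uniform on $C_{p^t}$ and the example is drawn from $P_{\mathbf{u}}$. We estimate it using Eq. (4), in which now $c\ge0$.

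Lemma 1 with $a=1$ gives $p\ge\alpha(1-\Delta)^{d/2}$. Since $1-t\Delta\le(1-\Delta)^t$, Eq. (3) implies

$$\Pr[c^2>t\Delta]\le\frac{(1-\Delta)^{td/2}}{p^t}\le\frac1\alpha,\qquad\Pr[\tau^2>\Delta]\le\frac{(1-\Delta)^{d/2}}p\le\frac1\alpha .$$

Outside these two events,

$$\left(\frac{c\tau}b\right)^2\le\frac{t\Delta}{1-t\Delta}\cdot\frac\Delta{1-\Delta}.$$

Put $Y=(1-\Delta)\xi^2/\Delta$. By the symmetry of $\xi$, the probability of a mistake on round $t+1$ is at least

$$\frac12\left(1-\frac2\alpha\right)\Pr\left[t\Delta\le\frac Y{1+Y}\right].$$

This bound also holds for $t=0$.

Every integer $t\ge0$ with $t\Delta<1$ satisfies $t+1\le T$, so we may sum over all of them. The number of integers $t\ge0$ with $t\Delta\le Y/(1+Y)$ is at least $(Y-Y^2)/\Delta$. In addition, $\mathbb{E}Y=(1-\Delta)/(d\Delta)\le1/\alpha$ and $\mathbb{E}Y^2\le3(\mathbb{E}Y)^2$. Hence

$$\mathbb{E}[\varepsilon]\ge\frac{(1-2/\alpha)(1-3/\alpha)(1-\Delta)}{2d\Delta^2}\ge\frac{1-7/\alpha-16\lambda}{2\alpha\gamma^2}.$$

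The theorem follows because $7/\alpha\le2\lambda$. □

Together, the three theorems give the table of Sec. 1.

**Corollary 1.** *Let $\mathbf{u}\sim\sigma$ and $T=\infty$, and suppose that $n\gamma^2\to\infty$ and $n\gamma^4\to0$. With $r=\gamma\alpha^{-1/4}$ the Ballseptron satisfies*

$$\mathbb{E}[\varepsilon]=\frac{1+o(1)}{2n\gamma^4},\qquad\mathbb{E}[\varepsilon+\tilde\varepsilon]=\frac{1+o(1)}{\gamma^2}.$$

*No learner improves either quantity by a constant factor. The optimal expected number of mistakes of a conservative learner is $(1+o(1))/\gamma^2$, and the Perceptron attains it.*

*Proof.* Here $K=(1+o(1))/\gamma^2$ and $(n-4)r^2=(1-o(1))\sqrt\alpha$. The exponential in Thm. 2 is thus $o(1/\alpha)$, and the additive $1$ is negligible because $\alpha\gamma^2\to0$. The lower bounds are Thm. 3 and Eq. (2). The upper bound for the Perceptron is Novikoff's. □

In still higher dimension, all of the Ballseptron's mistakes but the first disappear.

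**Corollary 2.** *Fix $0<r<\gamma<1$, and let $\mathbf{u}\sim\sigma$ and $n\to\infty$. There is a horizon $T=e^{O(n)}$ such that for every conservative learner, with probability $1-O(1/n)$, that learner makes at least $\lceil\gamma^{-2}\rceil-1$ mistakes while the Ballseptron makes exactly one. The implied constants depend only on $\gamma$ and $r$.*

*Proof.* For $k=\lceil\gamma^{-2}\rceil-1$ we have $k\Delta\to k\gamma^2<1$. Apply Markov's inequality to $(k-\varepsilon)_+$ in Thm. 1 and to $\varepsilon-1$ in Thm. 2. □

This corollary also has a worst-case consequence. Consider sequences of margin $\gamma$ that are fixed in advance, in arbitrary dimension. By Corollary 2 and Novikoff's bound, the minimax expected number of mistakes of randomized *conservative* learners lies between $\lceil\gamma^{-2}\rceil-1$ and $\gamma^{-2}$.

Unrestricted randomized learners need only $1/(2\gamma^2)$. Indeed, on such sequences the Passive-Aggressive algorithm [5] satisfies $\sum_t(1-m_t)_+^2\le1/\gamma^2$, where $m_t=y_t\mathbf{w}_t\cdot\mathbf{x}_t$. Predict $+1$ with probability $\frac12+\mathbf{w}_t\cdot\mathbf{x}_t$, clipped to $[0,1]$. The probability of a mistake is then at most $(\frac12-m_t)_+\le\frac12(1-m_t)_+^2$. Randomization therefore halves Novikoff's bound, but only for learners that use correctly classified examples.

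We end this section by showing that the horizon in Thm. 1 has the right exponent.

**Corollary 3.** *Let $\mathbf{u}\sim\sigma$, $\gamma\to0$ and $\alpha\to\infty$, and let $T=\lceil\gamma^{-2}e^{q\alpha/2}\rceil$ for a fixed $q>0$. The infimum of $\mathbb{E}[\varepsilon+\tilde\varepsilon]$ over all learners is*

$$\left(\frac q{1+q}+o(1)\right)\frac1{\gamma^2},$$

*and the Perceptron attains this value.*

*Proof.* For the lower bound, fix $0<s_0<q/(1+q)$ and apply Thm. 1 with $k=\lfloor s_0/\Delta\rfloor$. Its condition on $T$ eventually holds because $s_0/(1-s_0)<q$.

For the upper bound, fix $s_1$ with $q/(1+q)<s_1<1$. After $\lceil s_1/\gamma^2\rceil$ mistakes, Eq. (11) shows that the Perceptron has $c\ge\sqrt{s_1}$. From then on $c\tau\ge b\gamma\sqrt{s_1/(1-s_1)}$. By Eq. (4) and Eq. (5),

$$\mathbb{E}[\varepsilon]\le\left\lceil\frac{s_1}{\gamma^2}\right\rceil+T\exp\left(-\frac{(n-4)\gamma^2s_1}{2(1-s_1)}\right)=\frac{s_1+o(1)}{\gamma^2}.$$

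Now let $s_0$ and $s_1$ tend to $q/(1+q)$. □

## 5 An example in the opposite direction

It is suggested in [17] that a Ballseptron with a small enough radius, if it suffers margin errors, should make fewer mistakes than the Perceptron. The results above confirm this on the high-dimensional sphere. Some assumption on the distribution is nevertheless needed. For every positive radius covered by Eq. (1), a single margin error can cost almost all of Novikoff's bound, even on independent examples.

**Theorem 4.** *Let $k$ be an integer with $3\le k<1/\gamma^2$, let $0<r\le\gamma/2$, and let $\delta>0$. There is a distribution over unit-norm examples in $\mathbb{R}^k$, separable with margin $\gamma$, with the following property. On an infinite independent sample, with probability at least $1-\delta$, the Perceptron makes one mistake while the Ballseptron makes $k-1$ mistakes and one margin error.*

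*Proof.* Let $\mathbf{e}_1,\dots,\mathbf{e}_k$ be the standard basis. For a small $\omega>0$ define unit vectors

$$\mathbf{z}_1=\mathbf{e}_1,\qquad\mathbf{z}_2\propto\mathbf{e}_2+\omega^2\mathbf{e}_1,\qquad\mathbf{z}_j\propto\mathbf{e}_j-\omega\mathbf{e}_2+\omega^2\mathbf{e}_1\quad(3\le j\le k),$$

all labeled $+1$. As $\omega\to0$, the margin of $k^{-1/2}\sum_j\mathbf{e}_j$ on them tends to $k^{-1/2}>\gamma$. Give $\mathbf{z}_j$ probability proportional to $\zeta^j$. The vectors then first appear in the order $\mathbf{z}_1,\dots,\mathbf{z}_k$ with probability at least $(1-\zeta)^k$, which exceeds $1-\delta$ for small $\zeta$. Assume that they do.

After the first round both algorithms hold $\mathbf{w}=\mathbf{z}_1$. Since $\mathbf{z}_1\cdot\mathbf{z}_j>0$ for all $j$, the Perceptron never errs again. The Ballseptron ignores repetitions of $\mathbf{z}_1$. For small $\omega$ it suffers a margin error on the first appearance of $\mathbf{z}_2$, and moves to $(1-r)\mathbf{z}_1+\mathbf{z}_2$.

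Suppose that after the first appearance of $\mathbf{z}_j$, where $j\ge2$, its vector is

$$\mathbf{w}=(1-r)\mathbf{z}_1+\mathbf{z}_2+\dots+\mathbf{z}_j .$$

As $\omega\to0$, the normalized margin of $\mathbf{w}$ on each of $\mathbf{z}_1,\dots,\mathbf{z}_j$ has a limit of at least $(1-r)/\sqrt k>\gamma/2\ge r$. For small $\omega$, repetitions therefore cause no update. If $j<k$, then $\mathbf{w}\cdot\mathbf{z}_{j+1}=-\omega+O(\omega^2)<0$, so the first appearance of $\mathbf{z}_{j+1}$ is a mistake and adds $\mathbf{z}_{j+1}$ to $\mathbf{w}$. By induction, the mistakes are exactly the first appearances of $\mathbf{z}_1,\mathbf{z}_3,\dots,\mathbf{z}_k$. □

## 6 Discussion and future work

On long sequences of uniform data with a small margin and $n\gamma^2\to\infty$, the quantity $1/\gamma^2$ is, to first order, the number of examples that any learner must either misclassify or learn from. A conservative learner pays a mistake for each of them. The Ballseptron with a suitable radius uses asymptotically the same number of examples and classifies nearly all of them correctly. For $\gamma^{-2}\ll n\ll\gamma^{-4}$ this reduces its mistakes by a factor of $(2+o(1))n\gamma^2$, and no algorithm gains more.

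Several questions remain. Our condition on the dimension cannot be weakened by more than a logarithmic factor, because the conservative Halving algorithm, run with the measure $\sigma$, makes $O(n\log(2/\gamma))$ mistakes. We do not know the exact constants when $n\gamma^2$ stays bounded. It would also be interesting to find the optimal hinge-loss bound for randomized conservative learners on inseparable sequences. Our argument does not give it, since the comparator would accumulate loss during the long waits between active rounds. Finally, a multiclass version of Thm. 1 appears to require a substitute for Eq. (6) that applies to partitions of the sphere into more than two parts.

## References

1. D. Angluin and T. Dohrn. The power of random counterexamples. In *ALT*, 2017.
2. A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Mathematical Journal*, 43(2):245–268, 1976.
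3. M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. In *COLT*, 2026. arXiv:2604.04535.
4. J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *MILCOM*, 1991.
5. K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.
6. S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of Perceptron-based active learning. *Journal of Machine Learning Research*, 10:281–299, 2009.
7. J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
8. S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.
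9. N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, and L. Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670, 2025.
10. G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
11. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
12. P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6(6):1556–1559, 1995.
13. W. Maass. On-line learning with an oblivious environment and the power of randomization. In *COLT*, 1991.
14. A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume XII, pages 615–622, 1962.
15. F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015.
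16. R. A. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In *COLT*, 1999.
17. S. Shalev-Shwartz and Y. Singer. A new perspective on an old Perceptron algorithm. In *COLT*, 2005.
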